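\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\title{Arrow's Impossibility Without Unanimity from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arrow's theorem says that, on three or more alternatives, Transitivity, Independence of Irrelevant Alternatives (IIA) and Unanimity force a dictatorship. Following work of Wilson, Mossel listed all constitutions that satisfy the first two conditions, for finitely many voters and alternatives and strict individual and social preferences. We give a simpler, self-contained proof of his characterization. One pivotal voter, used in the manner of Barber\`a, yields an identity between pairwise choice functions. Both the dictators and the partition of the alternatives are read off from this identity.
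\end{abstract}

\section{Introduction}
Arrow's theorem~\cite{Arrow:50,Arrow:63} limits the ways in which several rankings can be merged into one. Let $A$ be a finite set of $k \geq 2$ alternatives and let $1,\ldots,n$ be the voters. A {\em profile} $\sigma=(\sigma(1),\ldots,\sigma(n))$ gives each voter a ranking of $A$ without ties. A {\em constitution} $F$ assigns to every profile an outcome $F(\sigma)$, which consists of a strict preference between each two distinct alternatives. The following properties will be used.

\begin{itemize}
\item
{\em Transitivity.} Every outcome $F(\sigma)$ is a ranking of $A$.
\item
{\em Independence of Irrelevant Alternatives (IIA).} The outcome between $a$ and $b$ is determined by the set of voters who prefer $a$ to $b$.
\item
{\em Unanimity.} If every voter prefers $a$ to $b$, then so does the outcome.
\item
{\em Weak Non-Imposition (WNI).} For all $a \neq b$, some outcome prefers $a$ to $b$.
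\item
{\em Dictatorship.} For some voter $i$, either $F(\sigma)$ is always $\sigma(i)$, or $F(\sigma)$ is always the reverse of $\sigma(i)$.
\end{itemize}

In this setting Arrow's theorem reads as follows.
\begin{Theorem}[Arrow] \label{thm:arrow}
If $k \geq 3$, then Transitivity, IIA and Unanimity imply that there is a voter $i$ with $F(\sigma)=\sigma(i)$ for all $\sigma$.
\end{Theorem}

Murakami~\cite{Murakami:68} and Wilson~\cite{Wilson:72} studied what remains true when Unanimity is dropped. Mossel~\cite{Mossel:09} proved the next two theorems, which are the counterparts of Wilson's results for strict preferences.

\begin{Theorem}[Mossel] \label{thm:general}
If $k \geq 3$, then Transitivity, IIA and WNI imply that $F$ is a dictatorship.
\end{Theorem}

For disjoint $B,C \subseteq A$, write $B >_F C$ if every outcome prefers each member of $B$ to each member of $C$. Let $F_B$ denote $F$ with its outcomes restricted to $B$. Under IIA, $F_B$ is a constitution on $B$. The main theorem of~\cite{Mossel:09} is the following.

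\begin{Theorem}[Mossel] \label{thm:very_general}
A constitution $F$ on $k \geq 2$ alternatives satisfies Transitivity and IIA exactly when $A$ can be partitioned into non-empty sets $A_1,\ldots,A_r$ so that:
\begin{itemize}
\item $A_s >_F A_t$ whenever $s<t$;
\item if $|A_s| \geq 3$, then $F_{A_s}$ is a dictatorship on $A_s$;
\item if $|A_s| = 2$, then $F_{A_s}$ is a non-constant, and otherwise arbitrary, function of the voters' preferences between the two members of $A_s$.
\end{itemize}
\end{Theorem}

We derive all three theorems from the identity~(\ref{eq:main}) below, and no earlier result is assumed. The argument relates to previous ones as follows.

\begin{itemize}
\item
The closest work is~\cite{Mossel:09} itself. Its proof of Theorem~\ref{thm:very_general} starts from Barber\`a's lemma~\cite{Barbera:80} that distinct pivotal voters for two overlapping pairs produce a cycle. It continues with a classification of one-voter constitutions, a theorem on three alternatives, three lemmas on inserting an alternative, and an induction on $k$. Our only lemma is as short as the first of these steps, and the remaining steps are replaced by substituting one alternative for another.

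\item
A condensed proof for three alternatives appears in~\cite[Section 1.2]{Mossel:20}. It still separates cases according to which functions are constant, and it leaves the one-voter classification to the reader. Filmus~\cite{Filmus:25} obtains the case of three alternatives from general theorems that reduce the number of voters. The proof below needs no separate treatment of small $n$ or $k$.

\item
Another route is to form Wilson's partition~\cite{Wilson:72}, show that each part of size at least three satisfies Unanimity or its reverse~\cite{Murakami:68,MalawskiZhou:94}, and then apply Arrow's theorem. Proofs such as~\cite{Geanakoplos:05,Yu:12,Fey:14,Bonifacio:26} assume Unanimity, so they supply only the last of these three steps. Here Arrow's theorem is a corollary.

\item
The two ideas behind the identity are known. Letting a pivotal voter make the outcome on one pair match the outcome on another is Barber\`a's method, in the binary form given in~\cite{Mossel:09}. Under Unanimity, Yu~\cite{Yu:12} also shows directly that a pivot for one pair controls the overlapping pairs. Carrying a vector of votes from one pair to another is the classical neutrality, or field expansion, argument~\cite{Arrow:63,Sen:70,Wilson:72,Geanakoplos:05}. The simplification comes from doing both in one step, with no hypothesis on the third alternative. The identity then covers constant and non-constant comparisons alike, so it gives the partition as well as the dictators and their signs.
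\end{itemize}

\section{A Short Proof of the Impossibility Theorems}
Throughout this section $F$ satisfies Transitivity and IIA. We express these conditions in the notation of~\cite{Mossel:09}, prove the identity, and deduce Theorems~\ref{thm:general} and~\ref{thm:arrow}.

\subsection{Preliminaries}
Record the votes on an ordered pair $(a,b)$ of distinct alternatives as a vector $x \in \{-1,1\}^n$, where $x_j=1$ means that voter $j$ prefers $a$. By IIA the outcome on this pair, recorded in the same way, is a function $f^{a>b}(x) \in \{-1,1\}$. By definition,
\begin{equation} \label{eq:reverse}
f^{b>a}(x) = -f^{a>b}(-x).
\end{equation}

Let $a,b,c$ be distinct. Three signs for the pairs $(a,b)$, $(b,c)$, $(a,c)$ come from a ranking if and only if the third sign equals at least one of the first two. Thus any vectors $x,y,z$ with $z_j \in \{x_j,y_j\}$ for all $j$ are the votes on these pairs in some profile. The outcome at that profile is also a ranking, so
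\begin{equation} \label{eq:trans}
z_j \in \{x_j,y_j\} \mbox{ for all } j
\quad \Longrightarrow \quad
f^{a>c}(z) \in \{f^{a>b}(x),\, f^{b>c}(y)\}.
\end{equation}

\subsection{One Pivot Makes Two Alternatives Interchangeable}

\begin{Lemma} \label{lem:main}
Let $a,b,c$ be distinct and suppose that $f^{a>b}$ is not constant. Then $f^{a>c}=f^{b>c}$, and this function depends on at most one coordinate. Also $f^{c>a}=f^{c>b}$.
\end{Lemma}

\begin{proof}
Since $f^{a>b}$ is not constant, it changes value along some edge of the cube $\{-1,1\}^n$. So we can fix a voter $i$, the {\em pivot}, and votes $x_j$ for all $j \neq i$, such that the two choices of $x_i$ give the two values of $f^{a>b}(x)$.

Given any $y \in \{-1,1\}^n$, choose $x_i$ so that $f^{a>b}(x)=f^{b>c}(y)$. Apply~(\ref{eq:trans}) with $z=y$ and with $z=(x_1,\ldots,x_{i-1},y_i,x_{i+1},\ldots,x_n)$ to get
\begin{equation} \label{eq:main}
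f^{a>c}(y) \;=\; f^{b>c}(y) \;=\; f^{a>c}(x_1,\ldots,x_{i-1},y_i,x_{i+1},\ldots,x_n).
\end{equation}
The votes $x_j$ with $j \neq i$ were fixed in advance, so the right-hand side depends only on $y_i$. The last assertion follows by~(\ref{eq:reverse}).
\end{proof}

\subsection{Dictatorship Under WNI}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By WNI none of the functions $f^{a>b}$ is constant. Lemma~\ref{lem:main} therefore lets us change either superscript, keeping the two distinct, without changing the function. Such changes lead from any pair $(a,b)$ to any pair $(c,d)$: pass through $(a,d)$, after first replacing $a$ by an alternative outside $\{a,b\}$ if $a=d$. Hence all the $f^{a>b}$ are the same function. It is not constant and, by the lemma, it depends on a single coordinate $i$. So it is $x \mapsto x_i$ or $x \mapsto -x_i$.
\end{proof}

Theorem~\ref{thm:arrow} follows, because Unanimity implies WNI and excludes $x \mapsto -x_i$.

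\section{The Characterization Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:very_general}]
Suppose that $F$ satisfies Transitivity and IIA. Write $a \sim b$ if $a=b$ or $f^{a>b}$ is not constant. This relation is symmetric by~(\ref{eq:reverse}). It is transitive, since for distinct $a \sim b \sim c$ Lemma~\ref{lem:main} gives $f^{a>c}=f^{b>c}$, which is not constant. We partition $A$ into its equivalence classes.

Let $B \neq C$ be classes, with $b,b' \in B$ and $c,c' \in C$. The function $f^{b>c}$ is constant, and the lemma gives
\[
f^{b>c}=f^{b'>c}=f^{b'>c'}.
\]
Hence $B >_F C$ or $C >_F B$. Number the classes $A_1,\ldots,A_r$ from top to bottom as they appear in any one outcome. Then $A_s >_F A_t$ for $s<t$. Each $F_{A_s}$ satisfies Transitivity and IIA, and it satisfies WNI by the definition of $\sim$. It is therefore non-constant if $|A_s|=2$, and a dictatorship by Theorem~\ref{thm:general} if $|A_s| \geq 3$.

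Conversely, let $F$ have the stated form. Each outcome lists a ranking of $A_1$, then a ranking of $A_2$, and so on, so it is a ranking of $A$. The outcome on a pair is constant if the pair meets two parts, and is a function of the votes on that pair if it lies in one part. This is IIA.
\end{proof}

\section{Conclusion}
For strict preferences and finitely many voters, the characterization comes down to one consequence of Transitivity and IIA. If society can rank $a$ and $b$ in either order, then it compares each of them with a third alternative by the same rule, and that rule consults at most one voter.

Finiteness of the electorate was used only to find an edge of the cube on which $f^{a>b}$ changes. The absence of ties allowed the two ends of that edge to match every value of $f^{b>c}$. We have not addressed preferences with ties, for which see Mossel and Tamuz~\cite{MosselTamuz:09}, or the quantitative form of the characterization~\cite{Mossel:12}.

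\begin{thebibliography}{99}

\bibitem{Arrow:50}
K.~J. Arrow.
A difficulty in the concept of social welfare.
{\em Journal of Political Economy}, 58:328--346, 1950.

\bibitem{Arrow:63}
K.~J. Arrow.
{\em Social Choice and Individual Values}.
Wiley, second edition, 1963.

\bibitem{Barbera:80}
S.~Barber\`a.
Pivotal voters: A new proof of Arrow's theorem.
{\em Economics Letters}, 6:13--16, 1980.

\bibitem{Bonifacio:26}
A.~G. Bonifacio.
Dictatorial profiles: a proof of Arrow's theorem.
arXiv:2610.11851, 2026.

\bibitem{Fey:14}
M.~Fey.
A straightforward proof of Arrow's theorem.
{\em Economics Bulletin}, 34:1792--1797, 2014.

\bibitem{Filmus:25}
Y.~Filmus.
Aggregation of evaluations without unanimity.
arXiv:2502.20428, 2025.

\bibitem{Geanakoplos:05}
J.~Geanakoplos.
Three brief proofs of Arrow's Impossibility Theorem.
{\em Economic Theory}, 26:211--215, 2005.

\bibitem{MalawskiZhou:94}
M.~Malawski and L.~Zhou.
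A note on social choice theory without the Pareto principle.
{\em Social Choice and Welfare}, 11:103--107, 1994.

\bibitem{Mossel:09}
E.~Mossel.
Arrow's impossibility theorem without unanimity.
arXiv:0901.4727, 2009.

\bibitem{Mossel:12}
E.~Mossel.
A quantitative Arrow theorem.
{\em Probability Theory and Related Fields}, 154:49--88, 2012.

\bibitem{Mossel:20}
E.~Mossel.
Probabilistic aspects of voting, intransitivity and manipulation.
arXiv:2012.10352, 2020.

\bibitem{MosselTamuz:09}
E.~Mossel and O.~Tamuz.
Complete characterization of functions satisfying the conditions of Arrow's theorem.
arXiv:0910.2465, 2009.

\bibitem{Murakami:68}
Y.~Murakami.
{\em Logic and Social Choice}.
Dover, 1968.

\bibitem{Sen:70}
A.~K. Sen.
{\em Collective Choice and Social Welfare}.
Holden-Day, 1970.

\bibitem{Wilson:72}
R.~Wilson.
Social choice theory without the Pareto principle.
{\em Journal of Economic Theory}, 5:478--486, 1972.

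\bibitem{Yu:12}
N.~N. Yu.
A one-shot proof of Arrow's impossibility theorem.
{\em Economic Theory}, 50:523--525, 2012.

\end{thebibliography}
\end{document}
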